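# On the Uniqueness Conditions That Yield Q₀-Matrices in the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Danao proved that an $n\times n$ matrix $M$ is a $Q_0$-matrix if its linear complementarity problem has a unique solution for every nonzero $q\ge0$. We study how far this hypothesis can be weakened when $n\ge3$. (a) Among the sets of nonnegative vectors that contain every relatively open boundary face of the orthant that they meet, we characterize those on which uniqueness implies $M\in Q_0$. Countably many nonzero vectors suffice. (b) A finite set of nonnegative vectors suffices iff it contains $0$ and a positive vector. (c) If one coordinate ray is exempted from Danao's hypothesis, deciding solvability becomes strongly NP-complete, even for symmetric copositive matrices with one negative eigenvalue.

**Keywords.** Linear complementarity problem, $Q_0$-matrices, semimonotone matrices, NP-completeness.

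## 1. Introduction

Let $M\in R^{n\times n}$ and $q\in R^n$. The linear complementarity problem LCP$(q,M)$ asks for vectors $w,z$ with

$$w=q+Mz,\tag{1}$$
$$w\ge0,\quad z\ge0,\tag{2}$$
$$w^Tz=0.\tag{3}$$

We then call $z$ a solution, and we write $K(M)$ for the set of $q$ admitting one. The vector $q$ is feasible if (1) and (2) can be satisfied. The matrix $M$ belongs to $Q_0$ if every feasible $q$ lies in $K(M)$ or, equivalently, if $K(M)$ is convex (Eaves [5]). It belongs to $Q$ if $K(M)=R^n$. For a $Q_0$-matrix, linear programming decides solvability.

When $q\ge0$, the vector $z=0$ is a solution. Several existence theorems assume that it is the only one for certain $q$. Karamardian [8], [9] showed that uniqueness at $0$ and at one positive vector gives $M\in Q$. Uniqueness at all positive vectors defines the semimonotone matrices, which need not be in $Q_0$. Danao [3] introduced the class $L^*$, defined by uniqueness at all nonzero $q\ge0$, and proved that $L^*\subseteq Q_0$. For such a matrix, $K(M)$ is $R^n$ or a halfspace.

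This paper asks which parts of the orthant are needed. Call a set of nonnegative vectors, fixed independently of $M$, *forcing* if uniqueness on it implies $M\in Q_0$. For $n\ge3$ we construct three families of matrices outside $Q_0$, each giving a necessary condition on forcing sets. These are the only obstructions among sets that contain all or none of each relatively open boundary face, whatever positive vectors they contain (Theorem 4.3). In particular, Danao's hypothesis is needed only at the coordinate vectors and along one sequence of positive vectors tending to each of them. It cannot be reduced to finitely many vectors. Among hypotheses that depend only on the support of $q$, exactly four are minimal.

We then measure what is lost at this limit. If a small neighborhood of one coordinate ray is exempted but the ray itself is kept, $K(M)$ can be nonconvex, yet it is a union of at most two convex polyhedral cones (Theorem 4.4). If only the ray is exempted, deciding whether $q\in K(M)$ is strongly NP-complete, even for symmetric copositive $M$ with one negative eigenvalue (Theorem 5.1).

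NP-completeness was known for general matrices (Chung [2]) and for $P_0$-matrices and copositive matrices (Kojima et al. [10]). For quadratic programs with one negative eigenvalue, global minimization is NP-hard (Pardalos and Vavasis [13]). However, a local minimizer, and hence a Karush–Kuhn–Tucker point, can be found in polynomial time if the objective is bounded below (Kontogiannis, Pagourtzis and Panageas [11]). Theorem 5.1 shows that, without boundedness, even the existence of a Karush–Kuhn–Tucker point is hard to decide. Chen and Xia [1] proved that minimizing a form with one negative eigenvalue over the simplex is NP-hard, and asked whether it is strongly NP-hard. Our construction shows that it is (Corollary 5.2).

## 2. Further Definitions and Notations

We write $e_i$ for the $i$th coordinate vector, $e$ for a vector of ones, and $E$ for a matrix of ones, with sizes given by the context. Norms are Euclidean. For a real number $a$, let $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. The complement of $J\subseteq\{1,\dots,n\}$ is $J'$, and $q_J$ and $M_{JJ}$ denote a subvector and a principal submatrix. A symmetric matrix is copositive if its quadratic form is nonnegative on $R^n_+$.

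The orthant is the disjoint union of the relatively open *faces*
$$F_J=\{q\ge0\mid q_j>0\text{ iff }j\in J\}.$$
Those with $|J|<n$ are the *boundary faces*. They include $\{0\}$, the *coordinate rays* ($|J|=1$), and the *open facets* ($|J|=n-1$).

The set on which uniqueness fails is
$$N(M)=\{q\ge0\mid \text{LCP}(q,M)\text{ has a solution }z\ne0\}.$$
A *test set* is a set $D\subseteq R^n_+$ closed under multiplication by positive numbers. It is *forcing* if $N(M)\cap D=\emptyset$ implies $M\in Q_0$. Since $N(M)$ is itself closed under such multiplication, any set of nonnegative vectors may be identified with the test set it generates.

Every solution satisfies
$$z^TMz=-q^Tz.\tag{4}$$
If $\Delta$ is a diagonal matrix with positive diagonal, multiplying (1) by $\Delta$ shows that
$$N(\Delta M)=\Delta N(M),\qquad K(\Delta M)=\Delta K(M).\tag{5}$$

We assume $n\ge3$ throughout. The classes defined by uniqueness are:

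$L^*=\{M\mid N(M)\subseteq\{0\}\}$

$L^\#=\{M\mid N(M)\subseteq\{se_n\mid s\ge0\}\}$

$L_1=\{M\mid N(M)\text{ contains no positive vector}\}$

Thus $L^*\subseteq L^\#\subseteq L_1$, and $L_1$ is the semimonotone class.

## 3. The Non-Forcing Sets

**Definition 3.1.** Let $J$ be a nonempty proper subset of $\{1,\dots,n\}$. A test set $D$ *approaches* $J$ iff for every $\varepsilon>0$ there is a $q\in D$ with
$$0<e^Tq_{J'}\le\varepsilon\,e^Tq_J.$$

Each of the following matrices lies outside $Q_0$.

**Example 3.1.** Write $z=(x,t)$ with $x\in R^{n-1}$, and let
$$M=\begin{bmatrix}(n-1)I-E&e\\ e^T&1\end{bmatrix}.$$
Then
$$z^TMz=\big[(n-1)\|x\|^2-(e^Tx)^2\big]+2t\,e^Tx+t^2.$$
By (4) and the Cauchy–Schwarz inequality, a nonzero solution for $q\ge0$ has $t=0$, has $x$ equal to a positive multiple of $e$, and satisfies $q^Tz=0$. Hence $M\in L^\#$.

The vector $q=(-e,0)$ is feasible, as $z=e_n$ shows. In a solution, $t>0$ would give $w_n>0$, so $t=0$. But then $w_1+\dots+w_{n-1}=-(n-1)$. Hence $M\notin Q_0$.

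**Example 3.2.** Let $J$ be nonempty and proper, with $k=|J'|$ and $l=|J|$. List the indices of $J'$ first, write $z=(x,v)$ accordingly, and let
$$M=\begin{bmatrix}l\big((2k-1)I-2E\big)&E\\-E&kI\end{bmatrix}.$$
Summing the two blocks of (1) gives
$$e^Tw_{J'}-e^Tq_{J'}=k\,e^Tv-l\,e^Tx=e^Tw_J-e^Tq_J.\tag{6}$$
We claim that
$$N(M)\subseteq\{0\}\cup\{q\ge0\mid 0<e^Tq_{J'}\le e^Tq_J\}.\tag{7}$$

Let $z\ne0$ be a solution for $q\ge0$. If $x$ had a zero entry, then $(e^Tx)^2\le(k-1)\|x\|^2$, so
$$z^TMz\ge l\|x\|^2+k\|v\|^2>0,$$
contrary to (4). Thus $x>0$ and $w_{J'}=0$, and (6) gives $e^Tq_{J'}\le e^Tq_J$. If $q_{J'}=0$, then (6) also gives $k\,e^Tv=l\,e^Tx>0$, and
$$0=v^Tw_J=v^Tq_J+k\big(\|v\|^2-(e^Tv)^2/l\big).$$
So $v$ is a positive multiple of $e$ and $q_J=0$. This proves (7).

Now take $q_{J'}=-e$ and $q_J=0$, which is feasible with $x=0$, $v=e$. Since $w_J=kv-(e^Tx)e$, a positive entry of $w_J$ requires the corresponding entry of $v$ to be positive. A solution must therefore have $w_J=0$. Then (6) gives $e^Tw_{J'}=-k$, which is impossible. Hence $M\notin Q_0$.

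**Example 3.3.** Let $M=-E+2e_1e_2^T$, so that
$$w_1=q_1-e^Tz+2z_2,\qquad w_i=q_i-e^Tz\quad(i\ge2).$$
A nonzero solution requires $q_i\ge e^Tz>0$ for $i\ge2$. If $q_1\le0$, it also requires $z_2>0$, and then $q_2=e^Tz\le q_3$. Therefore
$$N(M)\subseteq\{q\mid q>0\}\cup\{q\in F_{\{2,\dots,n\}}\mid q_2\le q_3\}.$$
The same reasoning shows that $q=(-1,2,1,\dots,1)$ has no solution. It is feasible with $z=e_2$, so $M\notin Q_0$.

**Theorem 3.1.** Let $D$ be any forcing test set.

(i) If $0\notin D$, then $D$ contains every coordinate ray and approaches every nonempty proper $J$.

(ii) If $D$ contains no positive vector, then it contains infinitely many rays in each open facet.

*Proof:* (i) If $D$ misses a coordinate ray, permute the indices and use Example 3.1. If $D$ does not approach $J$, choose an $\varepsilon$ for which Definition 3.1 fails, and multiply the rows $J'$ in Example 3.2 by $\varepsilon$. By (5) and (7), the resulting matrix is outside $Q_0$ and has uniqueness on $D$.

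(ii) Suppose that $D$ has only finitely many rays in some open facet, say $F_{\{2,\dots,n\}}$. Choose $\varepsilon>0$ with $q_2>\varepsilon q_3$ on all of them. Multiplying the second row in Example 3.3 by $\varepsilon$ gives a matrix outside $Q_0$ with uniqueness on $D$. □

## 4. The Forcing Sets

**Definition 4.1.** A test set is *facial* iff it contains every boundary face that it meets. No condition is placed on its positive vectors.

We use two known existence theorems.

**Theorem 4.1.** (Karamardian [8], [9]) If $0\notin N(M)$ and $d\notin N(M)$ for some $d>0$, then $M\in Q$.

**Theorem 4.2.** (Eagambaram and Mohan [4]) A matrix of order $n$ and rank $n-1$ with a positive right null vector and a positive left null vector belongs to $Q_0$.

The next lemma adapts the hyperplane argument of [3, Theorem 4.3] to a weaker hypothesis.

**Lemma 4.1.** Suppose that $0\in N(M)$ and that no $e_i$ belongs to $N(M)$.

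(i) Every nonzero solution $z$ of LCP$(0,M)$ satisfies $z>0$ and $Mz=0$.

(ii) The rank of $M$ is $n-1$. If $p\neq0$ and $p^TM=0$, then $N(M)$ contains every $q\ge0$ with $p^Tq=0$. In particular, $p$ has no zero entry.

*Proof:* (i) If $z_i=0$, then $z$ also solves LCP$(e_i,M)$, which is excluded. So $z>0$, and $Mz=0$ by (3).

(ii) Fix such a $z$. If a null vector $y$ were independent of $z$, the line $z+sy$ would meet the boundary of $R^n_+$ at a nonzero null vector, contrary to (i). So the rank is $n-1$. If $p^Tq=0$, then $q=-My$ for some $y$, and $y+sz$ is a positive solution of LCP$(q,M)$ for large $s$. □

**Lemma 4.2.** Under the hypotheses of Lemma 4.1, let $d>0$ and $d\notin N(M)$. Then $K(M)$ contains every $q$ with $(p^Tq)(p^Td)\ge0$.

*Proof:* We use the standard truncation argument. For each integer $k\ge1$, the Hartman–Stampacchia theorem [7] gives a point $z^k$ of the compact convex set $\{z\ge0\mid d^Tz\le k\}$ that minimizes the linear function $z\mapsto(q+Mz^k)^Tz$ on that set. By linear programming duality there is a $\theta_k\ge0$ with
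$$w^k=q+Mz^k+\theta_kd\ge0,\qquad (w^k)^Tz^k=0,\qquad\theta_k(k-d^Tz^k)=0.$$

Suppose that $q\notin K(M)$. Then $\theta_k>0$ and $d^Tz^k=k$. Also $k\theta_k=-(z^k)^T(q+Mz^k)=O(k^2)$. Along a subsequence, $(z^k/k,\theta_k/k)$ therefore converges to some $(\bar z,\bar\theta)$, where $\bar z$ is a nonzero solution of LCP$(\bar\theta d,M)$.

Since $d\notin N(M)$, we have $\bar\theta=0$, and Lemma 4.1 gives $\bar z>0$. Thus $z^k>0$ and $w^k=0$ for some $k$, whence $p^Tq=-\theta_kp^Td$. Lemma 4.1(ii) gives $p^Td\ne0$, so $(p^Tq)(p^Td)<0$. □

**Lemma 4.3.** If $N(M)$ contains neither $0$ nor any point of an open facet, then $M\in Q_0$.

*Proof:* First let $M_{ii}>0$ for some $i$. Put $q=e-e_i$ and $q^k=q+e_i/k$. Suppose that every LCP$(q^k,M)$ has a solution $z^k\ne0$. The sequence is bounded, since otherwise a limit point of $z^k/\|z^k\|$ would solve LCP$(0,M)$. Its limit points solve LCP$(q,M)$, so $z^k\to0$. For large $k$ we then have $w^k_j>0$ and $z_j^k=0$ for all $j\ne i$. Hence $w_i^k=1/k+M_{ii}z_i^k>0$ and $z^k=0$, a contradiction. So some $q^k$ lies outside $N(M)$, and Theorem 4.1 applies.

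Now let all diagonal entries be nonpositive, and fix $j$. If $M_{jj}=0$, then $z=e_j$ is a solution when $q_j=0$ and the other entries of $q$ are large. This is excluded, so $M_{jj}<0$. If $M_{ij}\ge0$ for some $i\ne j$, then $z=e_j$ is a solution when $q_i=0$, $q_j=-M_{jj}$, and the other entries are large. This is also excluded. Thus all entries of $M$ are negative, and $K(M)=R^n_+$ is convex. □

**Theorem 4.3.** A facial test set $D$ is forcing iff both of the following hold:

(a) $D$ contains a positive vector or contains all the open facets;

(b) $D$ contains $0$, or else $D$ contains all the coordinate rays and approaches every nonempty proper $J$.

*Proof:* Necessity follows from Theorem 3.1. For sufficiency, let $N(M)\cap D=\emptyset$. If $0\notin N(M)$, then $M\in Q_0$ by (a), together with Theorem 4.1 or Lemma 4.3.

Let $0\in N(M)$. Then $0\notin D$, so the second alternative of (b) holds and Lemma 4.1 applies. If the entries of $p$ all have the same sign, Theorem 4.2 gives $M\in Q_0$.

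Otherwise put $J=\{i\mid p_i>0\}$. Since $D$ approaches $J$, there is a $d\in D$ with $p^Td>0$ whose support meets both $J$ and $J'$. The face containing $d$ also contains a vector orthogonal to $p$. That vector lies in $N(M)$, hence outside $D$. Since $D$ is facial, this face cannot be a boundary face, so $d>0$. In the same way, since $D$ approaches $J'$, there is a positive $d'\in D$ with $p^Td'<0$. Lemma 4.2, applied to $d$ and $d'$, gives $K(M)=R^n$. □

**Corollary 4.1.**

(i) A finite set of nonnegative vectors is forcing iff it contains $0$ and a positive vector.

(ii) The countable set consisting of the vectors $e_i$ and $e_i+e/k$, for $1\le i\le n$ and $k=1,2,\dots$, is forcing.

(iii) A union of faces is forcing iff it contains one of the following four sets:

- the origin and all positive vectors;
- the origin and all open facets;
- all coordinate rays and all positive vectors;
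- all coordinate rays and all open facets.

*Proof:* (i) Finitely many rays approach no $J$. Apply Theorems 3.1 and 4.1.

(ii) The test set generated is facial. It approaches $J$ along $e_i+e/k$ for any $i\in J$.

(iii) The set of positive vectors approaches every nonempty proper $J$. So does the union of the open facets: choose $j\in J$, $j'\in J'$ and $i\notin\{j,j'\}$, and let $s\to\infty$ in $e-e_i+se_j$. Now apply Theorem 4.3. □

**Remark 4.1.** Part (ii) covers matrices outside $L^*$, and even outside $L_1$. Let
$$M=\begin{bmatrix}-1&1&1\\-2&1&0\\-2&0&1\end{bmatrix}.$$
For $q\ge0$, a solution has $z_j=(2z_1-q_j)^+$ for $j=2,3$. A nonzero solution thus has $0<z_1=q_1+z_2+z_3$, which gives $q_j\ge q_1+z_1$. Hence $q_j>0$ and $q_j\ge2q_1$ for $j=2,3$. No vector listed in (ii) satisfies these conditions. On the other hand, $z=e_1$ is a solution for $q=(1,2,2)$.

Example 3.2 with $J=\{n\}$ shows that convexity can be lost when uniqueness fails near one coordinate ray but holds on it. The loss is limited.

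**Theorem 4.4.** Suppose that $e_n\notin N(M)$ and that $e_1,\dots,e_{n-1}$ lie outside the closure of $N(M)$. Then $K(M)$ is a union of at most two convex polyhedral cones.

*Proof:* All positive vectors sufficiently near $e_1,\dots,e_{n-1}$ lie outside $N(M)$. By Theorem 4.1 and Lemma 4.2, $K(M)=R^n$ unless $0\in N(M)$ and $p_1,\dots,p_{n-1}$ have a common sign. Take this sign positive. Then $K(M)$ contains the halfspace $S=\{q\mid p^Tq\ge0\}$. Equation (1) gives $p^Tw=p^Tq$, so $K(M)=S$ if $p_n>0$.

Let $p_n<0$, and put $J=\{1,\dots,n-1\}$ and $A=M_{JJ}$. When $p^Tq<0$, equation (1) and $w_J\ge0$ imply $w_n>0$. The solutions for such $q$ are therefore exactly the vectors $(x,0)$ with $x$ solving LCP$(q_J,A)$. Thus
$$K(M)=S\cup\{q\mid q_J\in K(A)\},$$
and it remains to prove that $A\in Q_0$.

Every nonzero solution $x$ of an LCP$(r,A)$ with $r\ge0$ is positive. Indeed, if $x_i=0$, then for a large fixed $c$ the vector $(\varepsilon x,0)$ solves LCP$(e_i+\varepsilon(r,c),M)$ for all $\varepsilon>0$, contrary to the hypothesis.

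If $A\in L^*$, we are done by [3]. Otherwise there is an $x>0$ with $0\ne Ax\le0$. Suppose that $Ay\le0$ and $y\not\ge0$. The open segment from $x$ to $y$ then contains a boundary point $v$ of the orthant with $0\ne Av\le0$. This $v$ is a nonzero solution of LCP$(-Av,A)$ that is not positive, a contradiction. Hence $Ay\le0$ implies $y\ge0$, so $A$ is nonsingular and $-A^{-1}\ge0$. For any feasible $r$, the vector $-A^{-1}r$ is then nonnegative and solves LCP$(r,A)$. □

## 5. The $L^\#$-Matrices

The class $L^\#$ relaxes the definition of $L^*$ on a single ray. To show that its solvability problem is hard, we first encode satisfiability in a quadratic function that is strictly convex once one variable is fixed.

Three ingredients come from earlier work. Fearnley et al. [6] simulate piecewise linear circuits by quadratic penalties. Kontogiannis et al. [11] observe that such penalties can be strictly convex when the circuit inputs are fixed. Li, Liu and You [12], among others, use iterated tent maps to encode truth assignments in one parameter. We also need polynomially bounded data and a derivative of constant sign in the unsatisfiable case.

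**Lemma 5.1.** From a 3-CNF formula one can compute in polynomial time a function
$$\Phi(y,t)=\Phi_2(y,t)+2r^Ty+2\rho t+\gamma,\qquad\Phi_2(y,t)=y^TAy+2t\,b^Ty+\mu t^2,$$
of $y\in R^m$ and $t\in R$, with $A$ symmetric. Its coefficients are rational, with polynomially bounded numerators and a polynomially bounded common denominator. It has the following properties.

(i) $y^TAy\ge\|y\|^2/4$ for all $y$. Hence $\Phi(\cdot,t)$ has a unique minimizer $y(t)$ on $R^m_+$.

(ii) $\Phi_2$ is positive on $R_+^{m+1}\setminus\{0\}$ and negative somewhere in $R^{m+1}$.

(iii) If the formula is unsatisfiable, then $\Phi$ and $\partial\Phi/\partial t$ are positive at $(y(t),t)$ for every $t\ge0$.

(iv) For every formula, $\Phi(y(t),t)>0$ when $0\le t\le1/2$. If the formula is satisfiable, then $\Phi(y(t),t)<0$ for some $t\in[1,2]$.

*Proof:* **The circuit.** Let the Boolean variables be $\xi_1,\dots,\xi_\nu$. For $t\ge0$ set
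$$t_0=t,\qquad a_k=4t_{k-1}-6,\qquad t_k=a_k^++a_k^-\qquad(1\le k\le\nu).$$
Give the literal $\xi_k$ the weight $a_k^+$ and its negation the weight $a_k^-$. Let $s_c$ be the total weight of clause $c$, and put
$$g(t)=1-(2-2t)^+-\sum_c(1-s_c)^+.$$
If $g(t)>0$, then $t>1/2$ and every $s_c$ is positive. Declaring $\xi_k$ true iff $a_k>0$ then satisfies the formula.

Conversely, given a satisfying assignment, put $t_\nu=1$ and $t_{k-1}=(6\pm t_k)/4$, with the plus sign iff $\xi_k$ is true. All $t_k$ lie in $[1,2]$, and every true literal has weight at least 1. So $g(t_0)=1$.

A *gate* receives a number $a$ and returns $a^+$ and $a^-$. We arrange the computation in layers:

- Layer 0 holds $t$ and a number $\sigma\ge0$, which replaces the constant 1 throughout the computation.
- Layer $k$, for $1\le k\le\nu$, has a gate with input $a_k$.
- Layer $\nu+1$ has gates with inputs $2\sigma-2t$ and $\sigma-s_c$.
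- Each layer $k=1,\dots,\nu+1$ also has gates that copy the nonnegative numbers $t$, $\sigma$ and $a_j^\pm$ for $j<k$.

There are polynomially many gates. Each input is a linear combination of the outputs of the preceding layer, with integer coefficients of absolute value at most 6. The final value is such a combination of the outputs of layer $\nu+1$.

Let $\theta$ be four times the sum of the absolute values of all these coefficients. Multiply every one of the combinations by $\lambda=1/\theta$. By positive homogeneity, the final value is now $\lambda^{\nu+2}g(t)$ when $\sigma=1$. It is nonpositive when $\sigma=0$.

**The function.** Give gate $j$ two variables $\alpha_j,\beta_j$, representing its outputs. Let $\ell_j$ be its scaled input, written as a linear function of the variables of the preceding layer. Let $\ell_*$ be the scaled final combination. Let $L$ be the least positive integer with $9\cdot4^{-L}<\lambda^{2\nu+4}$, so that $L=O(\nu\log\theta)$. With further variables $u,h_1,\dots,h_L$, and with $h_0=t+\sigma$, define
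$$G=\sum_j\big[(\alpha_j-\beta_j-\ell_j)^2+2\alpha_j\beta_j\big]+u^2-2u\ell_*,$$
$$H=\sum_{k=1}^L(h_k-h_{k-1}/2)^2+h_L^2.$$
Put $y=(\alpha,\beta,u,h_1,\dots,h_L)$. The sum $\Psi(y,t,\sigma)=G+H$ is a quadratic form. Define $\Phi(y,t)=\Psi(y,t,1)$, so that $\Phi_2(y,t)=\Psi(y,t,0)$. The coefficients are polynomially bounded and have common denominator $4\theta^2$.

**Proof of (i).** Let $t=\sigma=0$. The $j$th bracket in $G$ equals
$$\alpha_j^2+\beta_j^2-2\ell_j(\alpha_j-\beta_j)+\ell_j^2,$$
which is at least $(\alpha_j^2+\beta_j^2)/2-3\ell_j^2$. Similarly, $u^2-2u\ell_*\ge u^2/2-2\ell_*^2$. The choice of $\theta$ gives
$$\sum_j\ell_j^2+\ell_*^2\le\|(\alpha,\beta)\|^2/16.$$
Hence $G\ge\|(\alpha,\beta,u)\|^2/4$. Since $h_0=0$, the triangle inequality gives $H\ge(h_1^2+\dots+h_L^2)/4$.

**A consequence of convexity.** Fix $t,\sigma\ge0$ with $t+\sigma>0$, and suppose that the final value of the circuit is nonpositive. We claim that
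$$\Psi>0\ \text{ and }\ \partial\Psi/\partial t>0\quad\text{at the minimizer of }\Psi(\cdot,t,\sigma)\text{ on }R^m_+.\tag{8}$$
The forms $G$ and $H$ share no component of $y$, so they may be minimized separately.

Set $\alpha_j=\ell_j^+$ and $\beta_j=\ell_j^-$, layer by layer, and set $u=0$. Every residual $\alpha_j-\beta_j-\ell_j$ vanishes. So at this point
$$G=0,\quad\frac{\partial G}{\partial\alpha_j}=2\beta_j,\quad\frac{\partial G}{\partial\beta_j}=2\alpha_j,\quad\frac{\partial G}{\partial u}=-2\ell_*\ge0,\quad\frac{\partial G}{\partial t}=0.$$
Since $\alpha_j\beta_j=0$, the optimality conditions on the orthant hold. By strict convexity, this point is the minimizer of $G$.

The form $H$ is positive definite in $(h_0,\dots,h_L)$. At its minimizer for fixed $h_0>0$, we have $h_k\,\partial H/\partial h_k=0$ for $k\ge1$. Euler's identity gives $h_0\,\partial H/\partial h_0=2H>0$. This proves (8).

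**Proof of (ii)–(iv).** With $\sigma=1$, statement (8) gives (iii) and the first part of (iv). With $\sigma=0$, together with (i), it gives the first part of (ii).

For the second part of (ii), take $t=1$, $\sigma=0$, $u=0$ and $h_k=2^{-k}$, and set $\alpha_j=\ell_j$, $\beta_j=-\ell_j$ layer by layer. The $j$th bracket is $-\ell_j^2$, and the gate for $a_1$ has input $4\lambda$. So $\Phi_2\le-16\lambda^2+4^{-L}<0$.

For the second part of (iv), choose $t\in[1,2]$ with $g(t)=1$. Take $\alpha_j=\ell_j^+$, $\beta_j=\ell_j^-$, $u=\lambda^{\nu+2}$ and $h_k=2^{-k}(t+1)$. Then
$$\Phi=-\lambda^{2\nu+4}+4^{-L}(t+1)^2<0.\qquad\square$$

Since $y(t)$ solves LCP$(r+tb,A)$, equation (4) and Lemma 5.1(i) give
$$\|y(t)\|\le4(\|r\|+t\|b\|)\qquad(t\ge0).\tag{9}$$

**Theorem 5.1.** Deciding whether $q\in K(M)$ is NP-complete for integer data bounded by a polynomial in $n$, even when $M$ has all of the following properties:

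(i) $N(M)=\{se_n\mid s\ge0\}$, so that $M\in L^\#$;

(ii) $M$ is symmetric and copositive, and its quadratic form vanishes on exactly one ray of $R^n_+$;

(iii) $M$ has exactly one negative eigenvalue.

*Proof:* The problem is in NP: guess, for each $i$, which of $w_i,z_i$ vanishes, and solve a linear program.

For hardness, take $\Phi$ from Lemma 5.1 and choose a polynomially bounded integer
$$\Lambda>4\|b\|\|Ae\|+8\|r\|\|Ae\|+2|1+e^Tr|.$$
Let $n=m+2$, write $z=(x,y,t)$ with $x$ and $t$ scalars, and define
$$M=\begin{bmatrix}e^TAe&-e^TA&\Lambda\\-Ae&A&b\\\Lambda&b^T&\mu\end{bmatrix},\qquad q=\begin{bmatrix}-1-e^Tr\\r\\\rho\end{bmatrix}.$$
Clearing the common denominator gives polynomially bounded integers and changes none of the assertions. Equation (1) reads
$$\begin{aligned}w_x&=-1-e^Tr-e^TA(y-xe)+\Lambda t,\\w_y&=r+A(y-xe)+tb,\\w_t&=\rho+\Lambda x+b^Ty+\mu t.\end{aligned}$$

We need one comparison. Let $c\in R^m$ and $x\ge0$. Suppose that $y$ solves LCP$(c-xAe,A)$, and let $y'$ be the solution of LCP$(c,A)$, which exists because $A$ is positive definite. Complementarity gives
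$$(y-y')^T\big(A(y-y')-xAe\big)\le0.$$
By Lemma 5.1(i), $\|y-y'\|\le4x\|Ae\|$. Therefore
$$\Lambda x+b^Ty\ge b^Ty'.\tag{10}$$

**Unsatisfiable formulas.** Suppose that $z$ is a solution. By (10) with $c=r+tb$, and by Lemma 5.1(iii),
$$w_t\ge\rho+b^Ty(t)+\mu t=\tfrac12\,\frac{\partial\Phi}{\partial t}(y(t),t)>0.$$
Hence $t=0$. But then $w_x+e^Tw_y=-1$, which is impossible. So $q\notin K(M)$.

**Satisfiable formulas.** By Lemma 5.1(ii), $\Phi$ attains its minimum on $R_+^{m+1}$, at some point $(y(t),t)$. By Lemma 5.1(iv), the minimum is negative and $t>1/2$. Take $z=(0,y(t),t)$. The optimality conditions give $w_y\ge0$, $y^Tw_y=0$ and $w_t=0$. By (9) and the choice of $\Lambda$,
$$w_x\ge t\big(\Lambda-4\|b\|\|Ae\|\big)-4\|r\|\|Ae\|-|1+e^Tr|>0.$$
So $z$ is a solution. It remains to verify the three properties.

(i) Let $z=(x,y,t)\ne0$ solve LCP$(\hat q,M)$, where $\hat q=(\hat q_x,\hat q_y,\hat q_t)\ge0$. Let $y'$ solve LCP$(\hat q_y+tb,A)$. If $t>0$, the last component of $\hat q+Mz$ vanishes, and (10) gives $b^Ty'+\mu t\le-\hat q_t$. Then
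$$\Phi_2(y',t)=y'^T(Ay'+tb)+t(b^Ty'+\mu t)\le-\hat q_y^Ty'-t\hat q_t\le0,$$
contrary to Lemma 5.1(ii). So $t=0$, and (4) becomes
$$(y-xe)^TA(y-xe)=-\hat q^Tz\le0.$$
Thus $z$ is a positive multiple of $z^0=(1,e,0)$, and $\hat q_x=0$, $\hat q_y=0$.

Conversely, $Mz^0=(\Lambda+b^Te)e_n$. The scalar is positive because $\|e\|\le4\|Ae\|$. So $z^0$ solves LCP$(se_n,M)$ for all $s\ge0$.

(ii) Let $z$ minimize $z^TMz$ on the simplex $\{z\ge0\mid e^Tz=1\}$, with value $-\kappa$. Since the form vanishes at $z^0$, we have $\kappa\ge0$. The optimality conditions say that $z$ solves LCP$(\kappa e,M)$. By the proof of (i), $\kappa=0$ and $z$ is a multiple of $z^0$.

(iii) The form is positive semidefinite on the hyperplane $t=0$, so $M$ has at most one negative eigenvalue. Since $(z^0)^TMz^0=0$ and $Mz^0\ne0$, the matrix is not positive semidefinite. □

By Corollary 4.1(iii), there are two maximal non-forcing unions of faces, up to permutation of the indices:
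$$D_1=R^n_+\setminus\{se_n\mid s\ge0\},\qquad D_2=\partial R^n_+\setminus F_{\{2,\dots,n\}}.$$

**Corollary 5.1.** For each of $i=1,2$, deciding whether $q\in K(M)$ is strongly NP-complete for matrices with $N(M)\cap D_i=\emptyset$.

*Proof:* Theorem 5.1 treats $D_1$. As in Example 3.3, uniqueness holds on $D_2$ whenever all entries of rows $2,\dots,n$ are negative.

Given a 3-CNF formula, use variables $z_1,z_2$, variables $\xi_1,\dots,\xi_\nu$, and one more variable for each clause. Let $S$ be the sum of all the variables. Let $s_c(\xi)$ be the sum of the literals of clause $c$, written as $\xi_k$ or $1-\xi_k$. Define the corresponding rows by
$$w_1=S-\nu,\qquad w_2=\nu-S,$$
$$w_{\xi_k}=1-\xi_k+4(\nu-S),\qquad w_c=s_c(\xi)-1+4(\nu-S).$$
Every row but the first has negative entries. A solution has $S=\nu$, so $\xi$ is a satisfying 0–1 vector. Conversely, such a vector extends to a solution with $z_1=\nu-e^T\xi$ and the remaining variables zero. □

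Finally, Lemma 5.1 answers the question in [1, Section 5].

**Corollary 5.2.** Deciding whether $\min\{x^TBx\mid x\ge0,\ e^Tx=1\}\le\tau$ is strongly NP-hard, even when the symmetric matrix $B$ and its restriction to $\{x\mid e^Tx=0\}$ each have exactly one negative eigenvalue.

*Proof:* By (9), we can choose a polynomially bounded integer $T$ with $T\ge e^Ty(t)+t$ for all $t\in[1,2]$. Choose also a polynomially bounded integer $\Gamma$ with $\Gamma+\gamma>4\|r\|^2$. Add a variable $s$, put $\sigma=(e^Ty+t+s)/T$, and consider the following quadratic form in $(y,t,s)$:
$$\Phi_2(y,t)+2\sigma(r^Ty+\rho t)+(\gamma+\Gamma)\sigma^2.$$
On the simplex $\{(y,t,s)\ge0\mid\sigma=1\}$ it equals $\Phi+\Gamma$. By Lemma 5.1, its minimum there is below $\Gamma$ if the formula is satisfiable, and above $\Gamma$ otherwise.

Use $(y,t,\sigma)$ as linear coordinates. The form is positive definite on the hyperplane $t=0$, by Lemma 5.1(i) and the choice of $\Gamma$. So it has at most one negative eigenvalue. On the hyperplane $\sigma=0$ it equals $\Phi_2$, which takes a negative value. Both eigenvalue counts are therefore exactly one. Rescaling the simplex and clearing denominators leaves the matrix and the threshold polynomially bounded. □
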